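\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Switched linear systems with a quartic Lyapunov function can require sum of squares certificates\\ of arbitrarily high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct two matrices $A_1,A_2$ of size $750$ and a convex quartic form that, for every $\eps>0$, is a common Lyapunov function for the continuous time system switching between $A_1-\eps I$ and $A_2-\eps I$. Every polynomial Lyapunov function for this system whose derivative inequalities have sum of squares (sos) certificates must nevertheless have degree at least $c\,\eps^{-1/4}$. Hence the degree increase in the converse sos Lyapunov theorem of Ahmadi and Parrilo cannot be bounded, even for two linear modes in fixed dimension. The exponent $1/4$ is the largest possible for families of this kind: if a positive definite form is nonincreasing along finitely many fixed linear modes, then a power of it of degree $O(\eps^{-1/4})$ gives sos certificates for the shifted modes. Finally, with a larger but fixed number of modes, we show that the degree increase is already unbounded for sextic Lyapunov functions in dimension three and for quartic ones in dimension four.
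\end{abstract}

\section{Introduction}

Let $A_1,\ldots,A_m$ be real $n\times n$ matrices, called \emph{modes}, and consider the system
\begin{equation}\label{eq:system}
\dot x=A_ix,\qquad i\in\{1,\ldots,m\},
\end{equation}
in which the index $i$ may switch arbitrarily. Write $L_AW(x)=\langle\nabla W(x),Ax\rangle$. By a \emph{Lyapunov function} for (\ref{eq:system}) we mean a polynomial $W$ with $W(0)=0$ such that
\begin{equation}\label{eq:lyap}
W(x)>0\quad\mbox{and}\quad -L_{A_i}W(x)>0\qquad\mbox{for all $x\neq0$ and all $i$.}
\end{equation}
Such a function proves asymptotic stability under arbitrary switching. To find one by semidefinite programming \cite{Parrilo}, one asks for sum of squares (sos) decompositions:
\begin{equation}\label{eq:sos}
W\ \mbox{sos}\quad\mbox{and}\quad -L_{A_i}W\ \mbox{sos}\qquad\mbox{for all $i$.}
\end{equation}
We call a Lyapunov function that satisfies (\ref{eq:sos}) an \emph{sos Lyapunov function}.

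Ahmadi and Parrilo \cite{AP} proved that every homogeneous Lyapunov function has a power that is an sos Lyapunov function. Together with a theorem of Mason, Boscain and Chitour \cite{MBC}, this shows that every asymptotically stable system (\ref{eq:system}) has an sos Lyapunov function. The proof gives no bound on the power, and the size of the semidefinite program grows with the degree. This leads to the following question.

\medskip
\noindent{\bf Problem 1:} Suppose that (\ref{eq:system}) has a homogeneous Lyapunov function of degree $d$. Does it have an sos Lyapunov function whose degree is bounded in terms of $n$, $m$ and $d$?
\medskip

The answer is yes if $d=2$ or $m=1$, since a quadratic form then satisfies both (\ref{eq:lyap}) and (\ref{eq:sos}). The first case to consider is therefore a quartic Lyapunov function for two modes. Ahmadi and Parrilo expect an unbounded degree increase for cubic vector fields, in possibly high dimension, and they explain why examples are hard to find: Lyapunov functions are not unique, and all candidates must be excluded at once. For linear modes there is a second difficulty. A nonnegative polynomial that is not sos cannot be written into the vector field, so it has to arise from the interaction of the modes.

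\subsection{Contributions}

Our main result, in Section~\ref{sec:lower}, answers Problem~1 in the negative for $d=4$ and $m=2$ (Theorem~\ref{thm:main}). We construct a fixed pair of matrices of size $750$ such that the modes $A_1-\eps I$, $A_2-\eps I$ have the same convex quartic Lyapunov function for all $\eps>0$, while every sos Lyapunov function has degree at least $c\,\eps^{-1/4}$. The bound covers nonhomogeneous candidates. It also covers certificates with a multiplier $(\sum x_i^2)^r$, if the degree of the multiplier is counted. We have not tried to minimize the size of the matrices.

The idea is to let the trajectories move freely, with no loss of Euclidean norm, on a cone defined by a rank condition. This forces every candidate to be close to a power of the norm on that cone. One further mode is then arranged so that, on a submanifold of the cone, it dissipates the norm at a rate given by a positive quartic that is not sos.

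In Section~\ref{sec:upper}, we show that the exponent $1/4$ cannot be increased by any example of this kind, that is, by shifting fixed modes along which a positive definite form is nonincreasing (Theorem~\ref{thm:upper}). For our pair, the least degree of an sos Lyapunov function is thus of order exactly $\eps^{-1/4}$, and the construction by powers in \cite{AP} is optimal up to a constant factor among all sos Lyapunov functions.

In Section~\ref{sec:low}, we allow more modes and determine the pairs $(n,d)$ for which Problem~1 has a positive answer for all $m$. They are the pairs for which every nonnegative form is sos (Theorem~\ref{thm:low}).

\subsection{Related literature}

Mason, Boscain and Chitour \cite{MBC} in continuous time, and Ahmadi and Jungers \cite{AJ} in discrete time, show that stable switched linear systems can require Lyapunov functions of arbitrarily high degree. Their examples are planar. Nonnegative bivariate forms are sos, so these examples do not separate (\ref{eq:lyap}) from (\ref{eq:sos}). The exponential lower bounds of Zhao, Zhao and Gan \cite{ZZG} for nonlinear systems likewise apply to all polynomial Lyapunov functions. A nonlinear vector field for which the sos conditions raise the degree from $2$ to $4$ appears in \cite{AP}. General upper bounds for switched linear systems in discrete time are due to Parrilo and Jadbabaie \cite{PJ}. We know of no earlier family of switched linear systems in which the polynomial degree stays bounded and the sos degree does not.

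More is known about certificates for one \emph{given} polynomial. A zero at which the leading Taylor term is not sos is a classical obstruction; see Delzell \cite{Delzell}, and Bony et al.\ \cite{BBCP} for squares of $C^2$ functions. Fourth-root degree lower bounds are proved by Zhao and Gan \cite[Sect.~10.4.3]{ZG} for trigonometric polynomials and in \cite{Sphere} for forms on the sphere. The last step of our Proposition~\ref{prop:lower} is an argument of this type. What is new here is that two linear modes can impose this obstruction on every Lyapunov function while still admitting a quartic one. Other borrowed ideas are credited where they are used.

\section{Preliminaries}\label{sec:prelim}

A \emph{form} is a homogeneous polynomial. A \emph{weak Lyapunov form} for a set of modes is a positive definite form $V$, of degree $d\ge2$, with $L_AV\le0$ for each mode $A$. By Euler's identity,
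\[
-L_{A-\eps I}V=-L_AV+d\eps V,
\]
so $V$ is a Lyapunov function for the shifted modes $A-\eps I$ whenever $\eps>0$.

We use the following standard facts; see \cite{Reznick}. The sos polynomials of bounded degree in a fixed number of variables form a closed cone. The top homogeneous component of an sos polynomial is sos. By Hilbert's theorem, all nonnegative forms of even degree $d$ in $n$ variables are sos if and only if $n\le2$, $d=2$, or $(n,d)=(3,4)$. In every other case, closedness gives a positive definite form that is not sos.

A trigonometric polynomial has \emph{degree at most $N$} if its frequencies have Euclidean norm at most $N$. Bernstein's inequality bounds each of its partial derivatives by $N$ times its supremum norm. In each dimension we fix a real even Schwartz function $K$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Then $\int K=1$, all moments of $K$ of positive order vanish, and
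\begin{equation}\label{eq:reproduce}
f(\theta)=\int f(\theta-h/N)K(h)\,dh
\end{equation}
for every trigonometric polynomial $f$ of degree at most $N$.

Euclidean norms are written $|\cdot|$. The letter $C$ and the symbol $O(\cdot)$ denote constants that may change from line to line. They never depend on $\eps$, and in Section~\ref{sec:lower} they never depend on the candidate Lyapunov function or on the degree of its certificate.

\section{A lower bound for two modes}\label{sec:lower}

\begin{theorem}\label{thm:main}
There are matrices $A_1,A_2\in\R^{750\times750}$ and a constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] The modes $A_1,A_2$ have a weak Lyapunov form of degree four that is convex and sos.
\item[(ii)] Let $\eps>0$, let $r\ge0$ be an integer, and let $W$ be a Lyapunov function for the modes $A_1-\eps I$, $A_2-\eps I$. If $-|x|^{2r}L_{A_1-\eps I}W$ is sos, then
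\[
\deg W+2r\ \ge\ c\,\eps^{-1/4}.
\]
\end{enumerate}
\end{theorem}

We first build four modes in dimension $30$. We prove a lower bound for them that tolerates a small loss at each switch, and then use this tolerance to encode the four modes in two.

\subsection{A system with four modes}\label{subsec:four}

Let $\Sym$ be the space of real symmetric $5\times5$ matrices, indexed by $0,\ldots,4$, with the inner product $\langle X,Z\rangle=\operatorname{tr}XZ$. Let $X'$ denote the lower right $4\times4$ block of $X$, and set
\[
E=\operatorname{diag}(1,0,0,0,0),\qquad \Lambda=I-E,\qquad TX=\Lambda X+X\Lambda .
\]
The operator $T$ is self-adjoint, and $(TX)'=2X'$.

Fix a positive definite quartic form $q(y_1,\ldots,y_4)$ that is not sos. Writing each monomial of $q$ as a product of two quadratic monomials, we obtain a self-adjoint operator $P$ on $\Sym$ such that $\langle X,PX\rangle$ depends only on $X'$ and
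\[
\langle X,PX\rangle=q(y)\qquad\mbox{whenever }X'=yy^T.
\]
Note that $|PX|\le C|X'|$. Let $\Psi(X)$ be the sum of the squares of the $2\times2$ minors of $X$, so that $2\Psi(X)=|X|^4-\operatorname{tr}X^4$.

The state is $\xi=(X,Z)\in\cE:=\Sym\times\Sym$. The modes depend on a small parameter $\kappa>0$. For later use we label them by the set $J=\{0,1,3,9\}$.
\begin{itemize}
\item The mode that carries the obstruction is
\[
B_0(X,Z)=\big(-TZ+Z-X,\ \ TX+X-Z-\kappa^2PZ\big).
\]
\item Write $\xi=(aE,bE)+\nu$, with $\nu$ orthogonal to $(E,0)$ and $(0,E)$. Then
\[
B_1\xi=(-bE,aE)-\nu .
\]
\item The group $G=SO(5)\times SO(\Sym)$ acts on $\cE$ by $(X,Z)\mapsto(gXg^T,h(Z))$. Its Lie algebra is semisimple, and every real semisimple Lie algebra is generated by two elements \cite{Kuranishi}. We let $B_3$ and $B_9$ be the actions on $\cE$ of two such generators.
\end{itemize}

\begin{lemma}\label{lem:four}
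For all sufficiently small $\kappa>0$, the quartic
\[
V(\xi)=|\xi|^4+\kappa\Psi(X)
\]
satisfies $L_{B_j}V\le0$ for all $j\in J$. Moreover, $L_{B_j}Q_j\le0$ for each $j\in J$, where
\[
Q_0(\xi)=|\xi|^2+\kappa|X'|^2,\qquad Q_1(\xi)=Q_3(\xi)=Q_9(\xi)=|\xi|^2 .
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\kappa$. The modes $B_3$ and $B_9$ preserve $|\xi|$ and $\Psi$. For $B_1$ we have $L_{B_1}|\xi|^2=-2|\nu|^2$. Every $2\times 2$ minor of $X$ vanishes when $\nu=0$, so all terms of $\Psi$ have degree at least two in $\nu$. The same is then true of $L_{B_1}\Psi$, and $-L_{B_1}V\ge(4-C\kappa)|\xi|^2|\nu|^2\ge0$.

For $B_0$, put $\Delta=Z-X$. Then
\begin{equation}\label{eq:B0}
\langle\xi,B_0\xi\rangle=-|\Delta|^2-\kappa^2\langle Z,PZ\rangle,\qquad \dot X=-TX+(I-T)\Delta .
\end{equation}
In particular $\dot X'=-2X'-\Delta'$, so $L_{B_0}|X'|^2\le-3|X'|^2+|\Delta|^2$. It follows that
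\[
-L_{B_0}Q_0\ge(2-\kappa)|\Delta|^2+3\kappa|X'|^2-C\kappa^2\big(|X'|^2+|\Delta|^2\big)\ge0 .
\]

It remains to treat $L_{B_0}V$. The flow of $\dot X=-TX$ is $X\mapsto e^{-t\Lambda}Xe^{-t\Lambda}$. It multiplies each $2\times2$ minor by $e^{-kt}$ with $k\in\{2,3,4\}$. Also $|\nabla\Psi|\le C|X|\sqrt{\Psi}$, since $\Psi$ is a sum of squares of quadratic forms. Therefore
\begin{equation}\label{eq:Psi}
L_{B_0}\Psi\le-4\Psi+C|X||\Delta|\sqrt\Psi\le-2\Psi+C|\xi|^2|\Delta|^2 .
\end{equation}
Write $X=Y+R$, where $Y=\lambda xx^T$, the eigenvalue $\lambda$ of $X$ has largest modulus, and $x$ is a corresponding unit eigenvector. Then $2\Psi\ge|X|^4-\lambda^2|X|^2=|X|^2|R|^2$. Since $q$ is positive definite, $\langle Y,PY\rangle\ge c_0|Y'|^2$ for a constant $c_0>0$. As $Z=Y+(R+\Delta)$, we get
\[
\langle Z,PZ\rangle\ge c_0|Y'|^2-C|Y'||R+\Delta|-C|R+\Delta|^2\ge-C\big(|R|^2+|\Delta|^2\big).
\]
Furthermore, $|\xi|^2|R|^2\le(3|X|^2+2|\Delta|^2)|R|^2\le6\Psi+2|\xi|^2|\Delta|^2$. Hence
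\[
|\xi|^2\langle Z,PZ\rangle\ge-C\big(\Psi+|\xi|^2|\Delta|^2\big).
\]
Combining this with (\ref{eq:B0}) and (\ref{eq:Psi}) gives
\[
-L_{B_0}V\ge(4-C\kappa)|\xi|^2|\Delta|^2+(2\kappa-C\kappa^2)\Psi\ge0 .\qedhere
\]
\end{proof}

\subsection{Excluding all certificates of low degree}

In this subsection $\kappa>0$ is fixed, and constants may depend on it.

\begin{proposition}\label{prop:lower}
There is a constant $c_1>0$ with the following property. Let $\eps>0$, let $r\ge0$ be an integer, and let $w$ be a nonzero nonnegative form of degree $D\ge2$ on $\cE$. Suppose that
\begin{equation}\label{eq:almost}
w(e^{tB_j}\xi)\le e^{(t+4\pi)D\eps}\,w(\xi)\qquad\mbox{for all }\xi\in\cE,\ t\ge0,\ j\in J,
\end{equation}
and that $|\xi|^{2r}(D\eps w-L_{B_0}w)$ is sos. Then $\eps\ge c_1(D+2r)^{-4}$.
\end{proposition}

The following lemma deals with the non-uniqueness of Lyapunov functions. It shows that (\ref{eq:almost}) almost determines $w$ on the cone
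\[
\cC=\{(X,Z)\in\cE:\ \operatorname{rank}X\le1\}.
\]

\begin{lemma}\label{lem:rigid}
Let $w$ be a nonzero nonnegative form of degree $D\ge2$ that satisfies (\ref{eq:almost}), and suppose $D\eps\le1$. After multiplying $w$ by a positive constant, we have $|w(\xi)-1|\le CD\eps$ for all unit vectors $\xi\in\cC$.
\end{lemma}

\begin{proof}
If two elements generate the Lie algebra of a compact connected Lie group, then every element of the group is a finite product of their exponentials at nonnegative times \cite{JS}. Let $G_k\subset G$ be the compact set of products of $k$ factors $e^{tB_3}$ or $e^{tB_9}$ with times in $[0,k]$. These sets increase to $G$. By Baire's theorem one of them has interior points, and finitely many of its translates cover $G$. So $G=G_k$ for some $k$.

Every unit vector of $\cC$ can be moved by $G$ to the circle $\{(aE,bE):a^2+b^2=1\}$, and $e^{tB_1}$ rotates this circle with period $2\pi$. Thus any unit vector $\xi\in\cC$ can be moved to any other, $\tilde\xi$, by a bounded number of flows of bounded duration. By (\ref{eq:almost}), $w(\tilde\xi)\le e^{CD\eps}w(\xi)$. This proves the lemma unless $w$ vanishes on $\cC$.

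Suppose it does. By (\ref{eq:almost}), the zero set of $w$ is invariant under $G$ and under the forward flow of $B_1$. The set $\mathcal N=\{X:w(X,\cdot)\equiv0\}$ contains $0$ and is invariant under scaling and under conjugation by $SO(5)$. Let $X\in\mathcal N$, $a=X_{00}$, $b\in\R$ and $Z\perp E$. The map $e^{\pi B_1/2}$ sends $(X,bE+Z)$ to
\[
(X^*,\ aE+e^{-\pi/2}Z),\qquad\mbox{where } X^*=e^{-\pi/2}(X-aE)-bE .
\]
Varying $Z$ and applying $SO(\Sym)$, we see that the polynomial $w(X^*,\cdot)$ vanishes outside the ball of radius $|a|$. So $X^*\in\mathcal N$. Since $b$ is arbitrary, $X+\R E\subset\mathcal N$. By conjugation, $\mathcal N$ is closed under adding any symmetric matrix of rank one. Hence $\mathcal N=\Sym$ and $w=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $N=D+2r$ and suppose that $\eps\le\beta^5N^{-4}$ with $0<\beta<1$. We derive a contradiction when $\beta$ is a sufficiently small constant. The constants $C$ below do not depend on $\beta$. Normalize $w$ as in Lemma~\ref{lem:rigid}. Since $D$ is even, $h=w-|\xi|^D$ is a form of degree $D$, and $|h|\le CD\eps$ on the unit vectors of $\cC$.

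\emph{Step 1: the derivative of $w$ on a submanifold of $\cC$.} Let $x=(x_0,y)\in\R\times\R^4$ be a unit vector, and put $X=xx^T$ and $\gamma=(X,X)/\sqrt2$. We bound the derivative of $h$ at $\gamma$ along two mutually orthogonal subspaces.

The first is $\R X\times\Sym$, which lies in $\cC$ and contains $\gamma$. By Bernstein's inequality on great circles and Euler's identity, the derivative of $h$ at $\gamma$ along any unit vector of this subspace is $O(D^2\eps)$.

The second is $\{(xv^T+vx^T,0):v\perp x\}$. For a unit vector $v\perp x$, let $x_t=x\cos t+v\sin t$. Then $h\big((x_tx_t^T,X)/\sqrt2\big)$ is a trigonometric polynomial of degree at most $2D$ that is bounded by $CD\eps$. Bernstein's inequality again gives the bound $O(D^2\eps)$.

Now $B_0\gamma=(-TX,\ TX-\kappa^2PX)/\sqrt2$, and $TX=(\Lambda x)x^T+x(\Lambda x)^T$. So $B_0\gamma$ lies in the sum of the two subspaces, and $|B_0\gamma|\le C|y|$. Therefore $|L_{B_0}h(\gamma)|\le CD^2\eps|y|$. By (\ref{eq:B0}), the value of $L_{B_0}|\xi|^D$ at $\gamma$ is $-D\kappa^2q(y)/2$. We conclude that
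\begin{equation}\label{eq:sigma}
(D\eps w-L_{B_0}w)(\gamma)=\tfrac12D\kappa^2q(y)+O\big(D\eps(1+D|y|)\big).
\end{equation}

\emph{Step 2: the squares are close to quadratic polynomials.} Parametrize the unit sphere by the smooth map
\[
x(u)=\big(\cos|u|,\ y(u)\big),\qquad y(u)=\frac{\sin|u|}{|u|}\,u,\qquad u\in\R^4,
\]
and let $\gamma(u)$ be the corresponding unit vector of $\cC$. By assumption, $|\xi|^{2r}(D\eps w-L_{B_0}w)=\sum_ks_k^2$ for some forms $s_k$ of degree $N/2$. Let $s(u)$ be the vector with entries $(2/(D\kappa^2))^{1/2}s_k(\gamma(u))$. By (\ref{eq:sigma}),
\begin{equation}\label{eq:s}
\big|\,|s(u)|^2-q(y(u))\,\big|\le C\eps(1+N|u|)\qquad\mbox{for all }u\in\R^4.
\end{equation}
Since $\eps\le N^{-4}$ and $|y(u)|\le|u|$, this implies $|s(u)|\le CN^{-2}(1+N|u|)^2$.

For a unit vector $v\in\R^4$, the map $t\mapsto s(tv)$ is a vector-valued trigonometric polynomial of degree at most $N$. Differentiating (\ref{eq:reproduce}) and integrating by parts, we find for $|t|\le1/N$ that
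\[
\Big|\frac{d^3}{dt^3}s(tv)\Big|=N^3\Big|\int s\big((t-\tau/N)v\big)K'''(\tau)\,d\tau\Big|
\le CN\int(2+|\tau|)^2|K'''(\tau)|\,d\tau\le CN .
\]
This bound does not depend on the number of squares. If $\bar s$ is the Taylor polynomial of $s$ of order two at the origin, then
\begin{equation}\label{eq:taylor}
|s(u)-\bar s(u)|\le CN|u|^3\qquad\mbox{for }|u|\le1/N .
\end{equation}

\emph{Step 3: rescaling.} Let $\delta=\beta/N$ and $|v|\le1$. By (\ref{eq:s}),
\[
|\delta^{-2}s(\delta v)|^2=q(v)+O(\delta^2+\eps\delta^{-4})=q(v)+O(\beta).
\]
In particular $\delta^{-2}s(\delta v)$ is bounded. By (\ref{eq:taylor}), it differs from $\delta^{-2}\bar s(\delta v)$ by $O(\beta)$. Hence
\[
\max_{|v|\le1}\big|\,|\delta^{-2}\bar s(\delta v)|^2-q(v)\,\big|\le C\beta .
\]
The polynomial $|\delta^{-2}\bar s(\delta v)|^2$ is sos and has degree at most four in $v$. Such polynomials form a closed cone that does not contain $q$. This is a contradiction when $\beta$ is small enough, and the proposition follows with $c_1=\beta^5$.
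\end{proof}

\subsection{From four modes to two}

In discrete time, one encodes several matrices in a pair by using a block diagonal matrix and a cyclic shift of the blocks; see Blondel and Tsitsiklis \cite{BT}. In continuous time the shift has to be produced by a flow, and our quartic has to be invariant under the whole flow. We obtain this by enlarging the space.

Let $\cE^{13}$ be the space of sequences $\xi=(\xi_s)_{s\in\mathbb Z_{13}}$ in $\cE$, and put $\hat\xi(f)=13^{-1/2}\sum_se^{2\pi\mathrm{i}fs/13}\xi_s$ for $f\in\mathbb Z$. Define the real Euclidean space
\[
\cH=\{z=(z_f)_{|f|\le12}:\ z_f\in\cE\otimes\mathbb C,\ z_{-f}=\overline{z_f}\},\qquad
|z|^2=\sum_f\mu_f|z_f|^2,\qquad \mu_f=1-\frac{|f|}{13}.
\]
It has dimension $25\cdot30=750$, and we identify it isometrically with $\R^{750}$. Define $A_2$ by
\[
(A_2z)_f=\mathrm{i}fz_f .
\]
The flow of $A_2$ preserves $|z|$. The weights $\mu_f$ sum to one on each residue class modulo $13$. Consequently, $(\iota\xi)_f=\hat\xi(f)$ defines an isometric embedding $\iota:\cE^{13}\to\cH$, and $\nu\in\cH$ is orthogonal to its image if and only if
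\begin{equation}\label{eq:normal}
\sum_{f\equiv k\ (\mathrm{mod}\ 13)}\mu_f\nu_f=0\qquad\mbox{for all }k .
\end{equation}
On the image of $\iota$, the map $e^{2\pi A_2/13}$ acts as the cyclic shift that moves position $s$ to position $s+1$.

\begin{lemma}\label{lem:lift}
There is a linear map $H\mapsto\tilde H$, from shift-invariant quartic forms on $\cE^{13}$ to quartic forms on $\cH$, such that $L_{A_2}\tilde H=0$ and
\[
\tilde H(\iota\xi+\nu)=H(\xi)+(\mbox{terms of degree at least two in }\nu)\qquad\mbox{for }\nu\perp\iota(\cE^{13}).
\]
\end{lemma}

\begin{proof}
Expand $H$ in the monomials $\prod_{i=1}^4\ell_i(\hat\xi(k_i))$, where the $\ell_i$ are coordinate functionals on $\cE\otimes\mathbb C$ and $0\le k_i\le12$. By shift invariance, only monomials for which $k=\sum_ik_i/13$ is an integer occur.

Fix such a monomial. The point $(k_i/13)_{i}$ lies in the polytope $\{b\in[0,1]^4:\sum_ib_i=k\}$. The vertices of this polytope are $0/1$ vectors, since a point with one fractional coordinate has a second one and so is not extreme. Hence there is a random vector $b\in\{0,1\}^4$ with $\sum_ib_i=k$ and $\mathbb E\,b_i=k_i/13$. Put $f_i=k_i-13b_i$. Then $\sum_if_i=0$, and $f_i$ takes each value $f\equiv k_i$ with $|f|\le12$ with probability $\mu_f$.

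Replace the monomial by $\mathbb E\prod_i\ell_i(z_{f_i})$. This form is invariant under the flow of $A_2$, because $\sum_if_i=0$. At $z=\iota\xi+\nu$ we have $z_{f_i}=\hat\xi(k_i)+\nu_{f_i}$, and $\mathbb E\,\nu_{f_i}=0$ by (\ref{eq:normal}). So the term of degree zero in $\nu$ is the original monomial, and the terms of degree one vanish. We make one such choice for each monomial, extend linearly, and take the real part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\iota_s:\cE\to\cH$ be the restriction of $\iota$ to position $s$, and let $\cH_0=\bigoplus_{j\in J}\iota_j(\cE)$. Define $A_1$ by
\[
A_1\iota_j=\iota_jB_j\quad(j\in J),\qquad A_1=-I\ \mbox{ on }\cH_0^\perp .
\]

(i) In this part the constants do not depend on $\kappa$. With $V$ and $Q_j$ as in Lemma~\ref{lem:four}, consider the shift-invariant quartic
\[
F(\xi)=\sum_{s\in\mathbb Z_{13}}V(\xi_s)+\sum_{s\in\mathbb Z_{13}}\ \sum_{j,l\in J,\ j\ne l}Q_j(\xi_{s+j})\,Q_l(\xi_{s+l}).
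\]
The twelve differences of distinct elements of $J=\{0,1,3,9\}$ are the twelve nonzero residues modulo $13$. So every ordered pair of distinct positions occurs exactly once as $(s+j,s+l)$. This has two consequences. First, the coefficients of $H=F-|\xi|^4$ are $O(\kappa)$. Second, on sequences supported in $J$ only $s=0$ contributes to the second sum, and $F$ reduces to
\[
F_0(\xi)=\sum_{j\in J}V(\xi_j)+\sum_{j,l\in J,\ j\neq l}Q_j(\xi_j)\,Q_l(\xi_l).
\]
By Lemma~\ref{lem:four}, $F_0$ is nonincreasing along $\dot\xi_j=B_j\xi_j$, $j\in J$.

Let $V^*(z)=|z|^4+\tilde H(z)$. Then $L_{A_2}V^*=0$. The form $|z|^4$ lies in the interior of the sos cone and has a positive definite Hessian away from the origin. So for small $\kappa$ the form $V^*$ is positive definite, sos and convex.

Write $z=\iota\xi+\nu$, with $\xi$ supported in $J$ and $\nu\in\cH_0^\perp$. The form $H$ is even in each $\xi_s$ separately, so it has no terms of degree one in the positions outside $J$. Together with Lemma~\ref{lem:lift}, this gives
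\[
V^*(z)=F_0(\xi)+2|\xi|^2|\nu|^2+|\nu|^4+H_2(\xi,\nu),
\]
where all terms of $H_2$ have degree at least two in $\nu$ and coefficients $O(\kappa)$. Since $A_1$ is block diagonal, the same is true of $L_{A_1}H_2$. Along $A_1$ we have $\dot\nu=-\nu$, and $\frac{d}{dt}|\xi|^2\le C\kappa^2|\xi|^2$ by (\ref{eq:B0}) and Lemma~\ref{lem:four}. Therefore
\[
L_{A_1}V^*\le-(4-C\kappa)|z|^2|\nu|^2\le0
\]
for small $\kappa$. We now fix $\kappa$ small enough for all of the above.

(ii) Let $W_j=W\circ\iota_j$ for $j\in J$. For any $j,l\in J$ there is $\tau\in[0,2\pi)$ with $e^{\tau A_2}\iota_j=\iota_l$. Since $W$ decreases along both shifted modes,
\[
0\le W_l(e^{-\eps\tau}\xi)\le W_j(\xi),\qquad W_j(e^{-\eps t}e^{tB_j}\xi)\le W_j(\xi)\qquad(\xi\in\cE,\ t\ge0).
\]
By the first inequality, the polynomials $W_j$ all have the same degree $D$, and $2\le D\le\deg W$. Their top homogeneous components $w_j$ are nonzero and nonnegative. Replacing $\xi$ by $\lambda\xi$ and letting $\lambda\to\infty$, we get
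\[
w_l\le e^{2\pi D\eps}w_j,\qquad w_j(e^{tB_j}\xi)\le e^{tD\eps}w_j(\xi).
\]
Passing from $w_0$ to $w_j$ and back shows that $w=w_0$ satisfies (\ref{eq:almost}).

Composing the sos polynomial in (ii) with $\iota_0$ shows that $-|\xi|^{2r}L_{B_0-\eps I}W_0$ is sos. This polynomial has degree at most $D+2r$. Its component of degree $D+2r$ is $|\xi|^{2r}(D\eps w-L_{B_0}w)$, which is therefore sos. Proposition~\ref{prop:lower} gives $D+2r\ge c_1^{1/4}\eps^{-1/4}$.
\end{proof}

\section{Optimality of the exponent}\label{sec:upper}

We next show that no other choice of fixed modes with a weak Lyapunov form gives faster growth than Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Let $V$ be a weak Lyapunov form for $A_1,\ldots,A_m$. There is a constant $C$, depending on $V$ and the modes, such that for every $\eps\in(0,1]$ some power of $V$ of degree at most $C\eps^{-1/4}$ is an sos Lyapunov function for $A_1-\eps I,\ldots,A_m-\eps I$.
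\end{theorem}

\begin{corollary}
For the matrices of Theorem~\ref{thm:main} and $\eps\to0$, the least degree of a Lyapunov function for $A_1-\eps I$, $A_2-\eps I$ is four, and the least degree of an sos Lyapunov function is $\Theta(\eps^{-1/4})$.
\end{corollary}

The corollary follows from the two theorems, since a quadratic Lyapunov function would be an sos Lyapunov function. To prove Theorem~\ref{thm:upper}, we use the Positivstellensatz on which \cite{AP} is based and a refinement of the Fefferman--Phong decomposition \cite{FP}. Here $C^{1,1}$ means that the gradient is Lipschitz.

\begin{theorem}[Scheiderer, \cite{Sch12}]\label{thm:sch}
If $f$ and $g$ are nonconstant positive definite forms, then $fg^a$ is sos for all sufficiently large even integers $a$.
\end{theorem}

\begin{theorem}[Lerner and Morimoto, \cite{LM}]\label{thm:LM}
A nonnegative, smooth, compactly supported function on $\R^n$ is a finite sum $\sum_jb_j^2$, where each $b_j$ is $C^{1,1}$ and each tensor $\nabla b_j\otimes\nabla^2b_j$ has bounded distributional first derivatives.
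\end{theorem}

The last property implies that the products $\partial_kb_j\,\partial_lb_j$ are $C^{1,1}$. The next lemma concerns a single given form and is only a tool here. Its proof combines Theorem~\ref{thm:LM} with the kernel method that gives the bound $O(\eps^{-1/2})$ in the work of Fang and Fawzi \cite{FF} and of Bach and Rudi \cite{BR}.

\begin{lemma}\label{lem:sphere}
Let $p$ be a nonnegative form of even degree $d$. For every $\eps\in(0,1]$ there is an integer $L\le C\eps^{-1/4}$ such that $|x|^{2L}(p+\eps|x|^d)$ is sos, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $F(\theta)=p(\cos\theta_1,\ldots,\cos\theta_n)$. A smooth partition of unity on the torus and Theorem~\ref{thm:LM} give $F=|b|^2$, where $b$ is periodic and vector-valued and its components have the regularity stated there.

Fix a component $b_j$ and $\theta,h\in\R^n$. Let $\varphi(t)=b_j(\theta+th)$ and $\psi=(\varphi')^2$. For almost every $t\in[0,1]$ we have $\varphi''(t)=O(|h|^2)$ and
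\[
2\varphi'(0)\varphi''(t)=\psi'(t)+O(|h|^4)=\psi'(0)+O(|h|^4).
\]
Squaring the identity $\varphi(1)-\varphi(0)=\varphi'(0)+\int_0^1(1-t)\varphi''(t)\,dt$ gives
\begin{equation}\label{eq:increment}
\big(b_j(\theta+h)-b_j(\theta)\big)^2=\psi(0)+\tfrac12\psi'(0)+O(|h|^4),
\end{equation}
uniformly in $\theta$. The first two terms on the right are a quadratic and a cubic form in $h$.

For an integer $N\ge d$, let $g(\theta)=\int b(\theta-h/N)K(h)\,dh$. This is a vector of trigonometric polynomials of degree at most $2N$, and $|g-b|=O(N^{-2})$. Applying (\ref{eq:reproduce}) to $F=|b|^2$, and then using (\ref{eq:increment}) and the vanishing moments of $K$, we obtain
\[
|g|^2-F=|g-b|^2-\int|b(\theta-h/N)-b(\theta)|^2K(h)\,dh=O(N^{-4}).
\]
So $R=F-|g|^2$ is a trigonometric polynomial of degree at most $4N$ with $\|R\|_\infty\le CN^{-4}$.

Let $k(\theta)$ be a product of $n$ Fej\'er kernels of order $\lambda N$, scaled so that $\int k^2=1$ over $[-\pi,\pi]^n$. Then $k^2$ is the Jackson kernel; it is even, and $\int|\theta|^2k^2\le C(\lambda N)^{-2}$. By Taylor's formula and Bernstein's inequality, $\|f*k^2-f\|_\infty\le C\lambda^{-2}\|f\|_\infty$ for all $f$ of degree at most $4N$. Fix an integer $\lambda$ with $C\lambda^{-2}\le\frac12$. The Neumann series then gives $R=f*k^2$ with $\|f\|_\infty\le2\|R\|_\infty$. Hence
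\[
F(\theta)+2\|R\|_\infty=|g(\theta)|^2+\int\big(f(\phi)+2\|R\|_\infty\big)\,k(\theta-\phi)^2\,d\phi .
\]
For a suitable $N=O(\eps^{-1/4})$, it follows that $F+\eps$ is a finite sum of squares of real trigonometric polynomials of degree $O(N)$.

With $x_i=\cos\theta_i$, each of these has the form $\sum_{I\subset\{1,\ldots,n\}}s_I(x)\prod_{i\in I}\sin\theta_i$ for polynomials $s_I$. The average of its square over the sign changes of the $\theta_i$ is $\sum_Is_I(x)^2\prod_{i\in I}(1-x_i^2)$. On the unit sphere, $1-x_i^2=\sum_{l\ne i}x_l^2$. So on the sphere $p+\eps$ is a sum of squares of polynomials of degree at most some $L'=O(N)$, and we may take $L'\ge d/2$. After averaging over $x\mapsto-x$, each of these polynomials may be taken even or odd. It then agrees on the sphere with a form of degree $L'$ or $L'-1$, and its square agrees with an sos form of degree $2L'$. Thus $|x|^{2L'-d}(p+\eps|x|^d)$ is sos.
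\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We replace the multiplier $|x|^{2L}$ by a power of $V$. Write $f\preceq g$ if $g-f$ is sos. Inequalities $0\preceq f\preceq g$ can be multiplied together.

Let $d=\deg V$ and $p_i=-L_{A_i}V$. Scale $V$ so that $V-|x|^d$ is positive definite, and choose $\rho\in(0,1)$ so that $|x|^d-(1-\rho)V$ is positive definite. By Theorem~\ref{thm:sch}, there is an even $a$ such that these two forms, and all the forms $p_i+|x|^d$, become sos when multiplied by $V^a$. Put
\[
U_0=V^a|x|^d,\qquad U_1=V^a(V-|x|^d),\qquad U=U_0+U_1=V^{a+1},\qquad f_i=V^a(p_i+\eps|x|^d).
\]
Then $0\preceq U_0\preceq U$, $\ 0\preceq U_1\preceq\rho U$, and $-U_0\preceq f_i$. By Lemma~\ref{lem:sphere}, there is $L=O(\eps^{-1/4})$ such that $U_0^jf_i$ is sos for all $j\ge L$ and all $i$. For $k\ge L$, the binomial theorem gives
\[
U^kf_i=\sum_{j=0}^k\binom kjU_0^jU_1^{k-j}f_i\ \succeq\ -U_0U^k\sum_{j<L}\binom kj\rho^{k-j}.
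\]
With $\tau=(1-\rho)/2$, the last sum is at most $\tau^{-L}(\rho+\tau)^k$. Since $\rho+\tau<1$, it is at most $\eps$ for some $k=O(\eps^{-1/4})$. For this $k$, the form $U^k(f_i+\eps U_0)$ is sos. Adding the sos form $\eps U^k\big((d-2)U_0+dU_1\big)$ shows that $U^kV^a(p_i+d\eps V)$ is sos. This form is a positive multiple of $-L_{A_i-\eps I}W$ for $W=U^{k+1}$, and $W$ is itself sos.
\end{proof}

\section{Unbounded degree in low dimensions}\label{sec:low}

Theorem~\ref{thm:main} has no analogue in dimension three. Indeed, for ternary forms, Theorem~\ref{thm:sch} remains true when $f$ is only nonnegative \cite[Cor.~3.12]{Sch06}. If $V$ is a weak Lyapunov form, then $V^{a+1}$ and all the forms $-V^aL_{A_i}V$ are sos for a large even $a$, so $V^{a+1}$ is an sos Lyapunov function for the shifted modes for every $\eps>0$. Problem~1 nevertheless has a negative answer in dimension three. To show this, we let the modes degenerate, adapting the scaling idea that Reznick used to rule out uniform denominators in Hilbert's 17th problem \cite{Rez05}.

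\begin{theorem}\label{thm:low}
Let $d\ge2$ be even. If $n\le2$, $d=2$ or $(n,d)=(3,4)$, then every homogeneous Lyapunov function of degree $d$ for (\ref{eq:system}) is an sos Lyapunov function. In all other cases, for every $D$ there is a system (\ref{eq:system}) in $\R^n$ with $m=n+\binom{n-1+2d}{n-1}$ modes that has a convex homogeneous Lyapunov function of degree $d$ and no sos Lyapunov function of degree at most $D$.
\end{theorem}

\begin{proof}
The first claim is Hilbert's theorem. In the other cases, let $M$ be a positive definite form of degree $d$ in $n$ variables that is not sos. Let $A$ be the matrix of the system $\dot x_1=-x_1$, $\dot x_l=x_{l-1}-x_l$ for $2\le l\le n$. For $\delta\ge0$, put
\[
p_\delta(x)=M(\delta^2x_1,\delta x_2,\ldots,\delta x_{n-1},x_n),\qquad V_\delta(x)=\int_0^\infty p_\delta(e^{tA}x)\,dt,
\]
so that $-L_AV_\delta=p_\delta$. Since $p_0=M(e_n)x_n^d$, for $x,v\ne0$ we have
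\[
v^T\nabla^2V_0(x)v=d(d-1)M(e_n)\int_0^\infty(e^{tA}x)_n^{d-2}\,(e^{tA}v)_n^2\,dt>0,
\]
because $(e^{tA}x)_n$ and $(e^{tA}v)_n$ are nonzero analytic functions of $t$. So for small $\delta$ the form $V_\delta$ is convex and positive definite, and $V_\delta^{1/d}$ is a norm. If a matrix $\Pi$ has operator norm at most one for this norm, then so does $e^{t(\Pi-I)}$ for $t\ge0$, and hence $L_{\Pi-I}V_\delta\le0$.

For small $\delta>0$, it follows that $V_\delta$ is a weak Lyapunov form for the following $m$ modes:
\begin{enumerate}
\item[(a)] the matrix $A$;
\item[(b)] the matrices $\tau e_le_1^T-I$ for $2\le l\le n$, where $\tau>0$ is small and independent of $\delta$;
\item[(c)] the matrices $\Pi_a-I$, where $a=(1,\delta\alpha)$ with $\alpha\in\mathbb Z_{\ge0}^{n-1}$ and $\sum_i\alpha_i\le2d$, and where
\[
\Pi_ax=\frac{\langle\nabla V_\delta(a),x\rangle}{d\,V_\delta(a)}\,a
\]
is the projection of norm one onto the line through $a$.
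\end{enumerate}

Fix an even $k\ge2$. We claim that, for all small $\delta>0$, there is no nonzero nonnegative form $w$ of degree $k$ such that $-L_Bw$ is sos for each of these modes $B$. Suppose instead that such forms $w_\delta$ exist along a sequence $\delta\to0$. After normalizing and passing to a subsequence, $w_\delta\to w_0\ne0$. In the rest of the argument, constants may depend on $k$ but not on $\delta$.

The flows of the modes (b), run for times $t_2,\ldots,t_n$, take $e_1$ to $e^{-\sum t_l}(1,\tau t_2,\ldots,\tau t_n)$. Therefore $0\le w_\delta(1,y)\le Cw_\delta(e_1)$ for $y\in[0,1]^{n-1}$. As $w_0\neq0$, this forces $w_0(e_1)>0$.

For a mode (c), the nonnegative polynomial $\langle\nabla w_\delta(x),x-\Pi_ax\rangle$ vanishes at $a$. Its gradient there, which is $(I-\Pi_a)^T\nabla w_\delta(a)$, must vanish too. By Euler's identity this means that
\[
d\,V_\delta(a)\nabla w_\delta(a)=k\,w_\delta(a)\nabla V_\delta(a).
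\]
Put $\sigma_\delta=-L_Aw_\delta$. Taking the inner product with $Aa$, we see that the form
\[
g_\delta=d\,V_\delta\,\sigma_\delta-k\,w_\delta\,p_\delta
\]
vanishes at all the points $a$. Its coefficients are bounded, so the terms of degree greater than $2d$ in $u\mapsto g_\delta(1,\delta u)$ have coefficients $O(\delta^{2d+1})$. A polynomial of degree at most $2d$ is determined by its values at the points $\alpha$. Hence all coefficients of $g_\delta(1,\delta u)$ are $O(\delta^{2d+1})$.

Now substitute $x_\delta(y)=(1,\delta y_2,\ldots,\delta y_{n-1},\delta^2y_n)$, for which $p_\delta(x_\delta(y))=\delta^{2d}M(1,y)$. For each $y$ we have $\delta^{-2d}g_\delta(x_\delta(y))\to0$, and so
\[
\delta^{-2d}\sigma_\delta(x_\delta(y))\ \longrightarrow\ \frac{k\,w_0(e_1)}{d\,V_0(e_1)}\,M(1,y).
\]
The left side is an sos polynomial in $y$ of degree at most $k$. Thus $M(1,y)$ is sos, and so is $M$. This contradiction proves the claim.

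Given $D$, fix $\delta>0$ so that the claim holds for all even $k$ with $2\le k\le D$. For every $\eps>0$, the form $V_\delta$ is a Lyapunov function for the shifted modes $B-\eps I$. Suppose these had sos Lyapunov functions of degree at most $D$ along a sequence $\eps\to0$. A subsequence of their normalized top homogeneous components would converge to a form excluded by the claim. So every sufficiently small $\eps>0$ gives the required system.
\end{proof}

\begin{remark}
For $(n,d)=(3,6)$ the construction uses $94$ modes, and for $(n,d)=(4,4)$ it uses $169$. We do not know the least dimension in which two modes suffice.
\end{remark}

\end{document}
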